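# The Privacy Cost of Reusing Human Judgements in Pessimistic RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

A private RLHF pipeline can publish a noisy reward estimate and a noisy feature covariance, from which any number of pessimistic policies can later be trained. We determine what this reusability costs. We consider $T$ downstream tasks and $n\ge d$ pairwise comparisons, with sub-Gaussian features of norm at most $L\in[1,\sqrt d]$, a linear reward parameter in the unit ball, and bounded true reward differences. Entire records are private. Pessimistic methods bound suboptimality by $O(\sqrt\lambda)$ times a $\lambda$-regularized concentrability coefficient. We show that privacy contributes to $\lambda$ the term $L\sqrt{d\min\{T,L^2\}}/(\epsilon n)$ under $(\epsilon,\delta)$-differential privacy, and $d\min\{T,L^2\}/(\epsilon n)$ under pure privacy. For large $d$, $\epsilon\le1$ and $\delta\le\epsilon/d$, our upper and lower bounds match up to logarithms whenever this term lies between the non-private term $d/n$ and $1$. For $L=\sqrt d$, one policy costs about $d/\epsilon$ comparisons, while every reusable release costs about $d^{3/2}/\epsilon$, or $d^2/\epsilon$ under pure privacy.

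## 1 Introduction

Preference data for aligning language models is expensive to collect, so the same data is used many times. It serves different prompt distributions, candidate responses and reference policies. The data is also sensitive, since both a prompt and the judgement attached to it can reveal something about a person.

The paper *Aligning With Human Values Without Revealing Human Judgements* (henceforth AHV) addresses both concerns for linear rewards. It privatizes the reward estimate and the data covariance used in the pessimistic method of Zhu et al. (2023). Up to logarithms, the suboptimality of the resulting policy is a concentrability coefficient times
$$\sqrt{d/n}+d^{1/4}/\sqrt{\epsilon n}.$$
AHV draws two conclusions. Privacy is asymptotically free for constant $\epsilon$, and the method is modular, because all later policy training is post-processing.

This bound treats the feature norm as a constant. In high dimension, however, features can have norm $\sqrt d$ while every fixed unit-norm reward typically takes values of order one. We show that the two conclusions then become incompatible. For constant $\epsilon$, a single policy can still be trained at the non-private rate, up to logarithms. No reusable release of any form achieves that rate.

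### 1.1 Our Results

A task is the set $Z$ of expected feature vectors that its policies can achieve, measured from a reference vector. Let $\Sigma_{\mathcal D}$ be the data covariance and $z^*\in Z$ the optimal policy. We study guarantees of the form
$$\mathrm{SubOpt}\le O(\sqrt\lambda)\,\big\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}z^*\big\|_2+1/n. \tag{1}$$
Apart from the slack $1/n$, this is the form of AHV's Theorem 4.2 when its privacy term dominates. (That theorem prints the exponent $-1$, while its proof gives $-1/2$.) We ask for the smallest $\lambda$ attainable on each of $T$ tasks. Define
$$\mathsf P_T=\frac{L\sqrt{d\min\{T,L^2\}}}{\epsilon n}\quad(\delta>0),\qquad\qquad \mathsf P_T=\frac{d\min\{T,L^2\}}{\epsilon n}\quad(\delta=0).$$

**Algorithms.** With few tasks, it is better not to release the covariance.

**Theorem 1.1.** *(Informal) Under Assumption 2.1, for any $T$ tasks there is an $(\epsilon,\delta)$-private algorithm satisfying (1) with $\lambda=\widetilde O(\min\{1,\,d/n+\mathsf P_T\})$. One release, made before the tasks are known, achieves this for all tasks with $\mathsf P_\infty$ in place of $\mathsf P_T$.*

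**Lower bounds.** Our main result shows that $\mathsf P_T$ is unavoidable, even if the tasks are known in advance.

**Theorem 1.2.** *(Informal) For large $d$ and $\delta\le\epsilon/d$, there are $T$ tasks on which every $(\epsilon,\delta)$-private algorithm satisfying (1) under Assumption 2.1 has $\lambda=\Omega(\min\{1,\mathsf P_T\}/\log^4d)$. The logarithmic loss disappears when $L\le\sqrt d/\log^2d$.*

For $L=\sqrt d$ and sufficiently large $n$, the optimal value of $n\lambda$ is therefore as follows, up to logarithms.

| | One task | $T\le d$ tasks | Reusable release |
|---|---|---|---|
| $0<\delta\le\epsilon/d$ | $d/\epsilon$ | $d\sqrt T/\epsilon$ | $d^{3/2}/\epsilon$ |
| $\delta=0$ | $d/\epsilon$ | $dT/\epsilon$ | $d^2/\epsilon$ |

These results say how far AHV's privacy term can be improved where it dominates, again up to logarithms. For constant $L$ it is optimal even for one task. For growing $L$, releasing a reward and a covariance gives $Ld^{1/4}/\sqrt{\epsilon n}$, and no reusable release does better. Giving up reusability improves the term by a factor of $\sqrt L$, and by no more.

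Known lower bounds for covariance estimation do not directly give Theorem 1.2, because a good policy need not reveal the covariance. To force a bad policy, we hide the reward in directions whose variance is so small that the labels do not identify it. But a large spectral gap makes such directions easier to find privately (Singhal and Steinke, 2021; Tsfadia, 2024). We therefore fill the gap with $O(\log d)$ thin, randomly rotated layers. We show that a private policy has almost the same correlation with the correct action in adjacent layers. Its failure in the noisiest layer then propagates to the nearly noiseless one.

## 2 Preliminaries

**Notation.** Throughout, $n\ge d\ge2$, $1\le L\le\sqrt d$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. The failure probability is $\eta\in(0,1/2]$. We write $\Theta$ for the Euclidean unit ball and $\|u\|_M^2=u^\top Mu$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides powers of $\log(n/\eta)$ and, when $\delta>0$, of $\log(1/\delta)$.

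**Reinforcement learning from human feedback.** A record is a pair $(x_i,y_i)$. Here $x_i=\phi(s^i,a_1^i)-\phi(s^i,a_0^i)$ is the feature difference of two responses, and $y_i\in\{0,1\}$ is the judgement. With $f(u)=\log(1+e^u)$, the Bradley–Terry–Luce model is $\mathbb P[y_i=1\mid x_i]=f'(\langle\theta^*,x_i\rangle)$. Define
$$\ell(\theta)=\frac1n\sum_i\big(f(\langle\theta,x_i\rangle)-y_i\langle\theta,x_i\rangle\big),\qquad \ell_{\min}=\min_\Theta\ell,\qquad \Sigma_{\mathcal D}=\frac1n\sum_ix_ix_i^\top.$$

**Assumption 2.1.** The records are independent and $\theta^*\in\Theta$. Almost surely $\|x_i\|\le L$ and $|\langle\theta^*,x_i\rangle|\le1$. For every $u\in\Theta$, $\mathbb E\exp(\langle u,x_i\rangle^2)\le3$.

We assume no lower bound on the covariance. For $L=1$, every fixed design in the unit ball is allowed, as in AHV.

**Downstream tasks.** A task is a public, nonempty, compact convex set $Z$ of vectors of norm at most $L$. A contextual bandit with prompt distribution $\mu$ and reference vector $v$ gives the set of vectors $\mathbb E_{s\sim\mu,\,a\sim\pi(s)}\phi(s,a)-v$, as $\pi$ ranges over randomized policies. We identify each policy with its vector and set
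$$\mathrm{SubOpt}(\hat z)=\max_{z\in Z}\langle\theta^*,z-\hat z\rangle,\qquad N_\lambda(z)=\sqrt\lambda\,\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}z\|.$$
The norm $N_\lambda$ is nondecreasing in $\lambda$ and satisfies $N_\lambda(z)\le\|z\|$.

**Definition 2.2.** An algorithm returning $\hat z_t\in Z_t$ for $t\in[T]$ is *$(\lambda,C_0)$-accurate* if the following holds for every instance satisfying Assumption 2.1, every $t$, and every optimal $z_t^*\in Z_t$. With probability at least $9/10$,
$$\mathrm{SubOpt}(\hat z_t)\le C_0N_\lambda(z_t^*)+1/n.$$

### 2.1 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets differing in one record. This is required for all datasets with $\|x_i\|\le L$, and it applies jointly to all $T$ outputs.

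We use these facts about $\rho$-zero-concentrated privacy, or $\rho$-zCDP (Bun and Steinke, 2016). Adding $\mathcal N(0,s^2I)$ to a statistic of $\ell_2$-sensitivity $a$ is $a^2/(2s^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho_0$-zCDP with $\rho_0=\epsilon^2/(16\log(1/\delta))$ implies $(\epsilon,\delta)$-privacy.

We also use the exponential mechanism (McSherry and Talwar, 2007). Given $J$ candidates with scores of sensitivity $a$, it is $(\epsilon',0)$-private and, with probability $1-\eta$, selects a score within $(2a/\epsilon')\log(J/\eta)$ of the maximum.

## 3 Related Work

**Private learning from preferences:** AHV is the closest work, and it gives upper bounds only. Chowdhury et al. (2023) bound reward estimation error under label privacy. Cho and Sun (2026) derive a KL-regularized policy from a private reward model and prove a minimax lower bound for that single policy. Qiao and Wang (2022) privatize pessimistic offline RL with observed rewards. Chen et al. (2025) characterize private linear regression for general designs, up to factors depending on the dimension. Ullman (2015) and Neel (2023) solve many convex or regression problems on one private dataset. We know of no earlier separation between training one pessimistic policy and making a reusable release.

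**Lower bounds for private estimation:** Our argument belongs to the fingerprinting method of Bun et al. (2014), in the score-based form of Cai et al. (2023). Kamath et al. (2022), Narayanan (2023), and Portella and Harvey (2024) apply fingerprinting to covariance estimation, the last through a Stein-type identity. In particular, $d^{3/2}/\epsilon$ is the known cost of estimating a Gaussian covariance to small constant spectral error. Dwork et al. (2014) and Tsfadia (2024) treat subspace estimation. Padding a hard instance with zero records is standard (Bassily et al., 2014).

**Algorithmic tools:** Our upper bounds combine known ideas. These are penalized pessimism (Xie et al., 2021; Liu et al., 2024), no-regret play against best responses (Freund and Schapire, 1999), and noisy gradient descent (Bassily et al., 2014). Under pure privacy we use the $K$-norm mechanism of Hardt and Talwar (2010) with the nuclear norm, following d'Orsi and Novikov (2025).

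## 4 Private RLHF for Many Tasks

### 4.1 Training Each Policy Separately

For $\beta>0$, define the pessimistic value
$$W_\beta(z)=\min_{\theta\in\Theta}\big\{\langle\theta,z\rangle+\beta(\ell(\theta)-\ell_{\min})\big\}.$$
Algorithm 1 approximately maximizes it without estimating $\Sigma_{\mathcal D}$. For $\delta=0$ we substitute the exponential mechanisms of Section A.2.

---
**Algorithm 1** Private saddle point

**Input:** Dataset $\mathcal D$, task $Z$, weight $\beta$, budget $\rho$.

1. Set $s=2L/(n\sqrt\rho)$, $K=\lceil(L+L/\beta)^2/s^2\rceil$, $\alpha=1/(Ks\sqrt d)$ and $\theta_1=0$.
2. For $j=1,\dots,K$, choose $z_j\in\arg\max_{z\in Z}\langle\theta_j,z\rangle$ and draw $b_j\sim\mathcal N(0,Ks^2I)$. Let $\theta_{j+1}$ be the projection onto $\Theta$ of $\theta_j-\alpha(z_j/\beta+\nabla\ell(\theta_j)+b_j)$.
3. **Return** $\hat z=\frac1K\sum_{j\le K}z_j$, $\ \hat\theta=\frac1K\sum_{j\le K}\theta_j$, and $\hat V=W_\beta(\hat z)+\beta\,\mathcal N(0,4s^2)$.
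---

The best $\beta$ depends on the unknown coverage, so we try a grid of values.

---
**Algorithm 2** Private pessimism for one task

**Input:** Dataset $\mathcal D$, task $Z$, budget per call, accuracy $\Delta$ from Lemma A.2.

1. If $\Delta>1$, **return** the point of $Z$ of smallest norm.
2. For each $h=2^{-j}L$ with $0\le j\le\lceil\log_2(20nL)\rceil$, run Algorithm 1 with $\beta=h/\Delta$ to obtain $(\hat z_h,\hat V_h)$.
3. **Return** the $\hat z_h$ that maximizes $\hat V_h-2h$.
---

**Theorem 4.1.** *Let $T\le L^2$. Running Algorithm 2 on each task, with the budget divided equally among all calls, is $(\epsilon,\delta)$-private. Under Assumption 2.1, for some $\lambda=\widetilde O(d/n+\mathsf P_T)$, with probability at least $1-\eta$,*
$$\langle\theta^*,z-\hat z_t\rangle\le4N_\lambda(z)+1/n\qquad\text{for all }t\text{ and all }z\in Z_t. \tag{2}$$

Section A.3 contains the proof.

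### 4.2 One Release for All Tasks

For $T>L^2$ we follow the design of AHV.

---
**Algorithm 3** Reusable release

1. With half the budget, obtain $\hat\theta$ from Algorithm 1 with $Z=\{0\}$ and $\beta=1$.
2. Draw $G\in\mathbb R^{d\times d}$. If $\delta>0$, its entries are independent $\mathcal N(0,4L^4/(n^2\rho_0))$. If $\delta=0$, its density is proportional to $\exp(-\epsilon n\|G\|_*/(4L^2))$.
3. **Release** $\hat\theta$ and $\hat\Sigma=\Sigma_{\mathcal D}+(G+G^\top)/2$.
---

Given a task $Z$, a user maximizes $\min_{\theta\in\hat\Theta}\langle\theta,z\rangle$ over $Z$, where $\hat\Theta=\{\theta\in\Theta:(\theta-\hat\theta)^\top\hat\Sigma(\theta-\hat\theta)\le\lambda\}$.

**Theorem 4.2.** *Algorithm 3 is $(\epsilon,\delta)$-private. Under Assumption 2.1, for some $\lambda=\widetilde O(d/n+\mathsf P_\infty)$, with probability at least $1-\eta$, the resulting policies satisfy (2) for all tasks simultaneously.*

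We prove this in Section A.4. Section A.1 shows that $\lambda=\widetilde O(1)$ needs no data, which completes Theorem 1.1.

If the $x_i$ are public, we may take $G=0$. The same proof then gives $\lambda=\widetilde O(d/n+\mathsf P_1)$ for all tasks. The growth with $T$ thus comes from hiding which prompts and responses were judged.

## 5 Lower Bounds for Private RLHF

The next theorem gives tasks whose optimal policy is well covered, but on which every private learner fails.

**Theorem 5.1.** *For every $\zeta>0$ there are $c>0$ and $d_0$ with the following property. Let $n\ge d\ge d_0$, $1\le L\le\sqrt d/\log^2d$, $T\ge1$ and $\delta\le\epsilon/d$. There are $T$ tasks such that, for every $(\epsilon,\delta)$-private algorithm, some i.i.d. instance satisfying Assumption 2.1 and some $t$ have, with probability at least $1/6$,*
$$\mathrm{SubOpt}(\hat z_t)\ge\frac1{40}\qquad\text{and}\qquad N_\lambda(z_t^*)\le\zeta\ \text{ for all }\lambda\le c\min\{1,\mathsf P_T\}.$$

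The proof occupies Section B. Each task has one prompt, a Euclidean ball of responses, and a reference response with feature $0$.

**Corollary 5.2.** *For each $C_0>0$ there are $c>0$ and $d_0$ such that, for $n\ge d\ge d_0$ and $\delta\le\epsilon/d$, some $T$ tasks force every $(\epsilon,\delta)$-private, $(\lambda,C_0)$-accurate algorithm to have*
$$\lambda\ge c\min\{1,\mathsf P_T\}/\log^4d.$$
*The factor $\log^4d$ can be omitted if $L\le\sqrt d/\log^2d$. The same bound with $\mathsf P_\infty$ holds for any private release from which each task can be solved $(\lambda,C_0)$-accurately.*

*Proof.* Apply Theorem 5.1 with $\zeta=1/(100C_0)$ and $d_0\ge100$. For larger $L$, use the instances with norm bound $\sqrt d/\log^2d$, which reduces $\mathsf P_T$ by a factor of at most $\log^4d$. A release can be post-processed into policies for $\lceil L^2\rceil$ tasks. $\square$

Definition 2.2 ties the leading factor to the regularizer. The following variant has no regularizer, and asks for a guarantee against every comparator, as in (2).

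**Proposition 5.3.** *Take the parameters and tasks of Theorem 5.1 with $\zeta=1$. Suppose that an $(\epsilon,\delta)$-private algorithm satisfies the following for each i.i.d. instance obeying Assumption 2.1 with invertible $\Sigma=\mathbb E\,xx^\top$, and each $t$. With probability at least $9/10$, $\langle\theta^*,z-\hat z_t\rangle\le F\|z\|_{\Sigma^{-1}}$ for all $z\in Z_t$. Then $F^2=\Omega(\min\{1,\mathsf P_T\})$.*

This is proved in Section B.4.

## 6 Conclusion and Open Problems

In the setting studied here, the privacy cost of pessimism grows with the number of tasks until that number reaches $L^2$. Before that point, training each policy separately has optimal privacy cost up to logarithms. After it, publishing a reward and a covariance does.

We have not determined the logarithmic factors, including the dependence on $\log(1/\delta)$. Our lower bounds also leave open the rate for a weaker guarantee, in which the coefficient is unregularized and the only comparator is the optimal policy.

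## A Proofs for the Upper Bounds

We use two standard facts (Vershynin, 2018). The unit sphere in $\mathbb R^d$ has a $1/2$-net of size at most $5^d$, whose convex hull contains the ball of radius $1/2$. An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$, and its norm exceeds this bound by $u$ with probability at most $e^{-u^2/2}$.

### A.1 Basic Properties of the Loss

Let $d_\eta=d+\log(1/\eta)$, $\tau=8\sqrt{\log n}$ and $\kappa=1/(40\tau)$. Let $\bar\ell$ be the loss $\ell$ with each margin $\langle\theta,x_i\rangle$ clipped to $[-\tau,\tau]$.

**Lemma A.1.** *Under Assumption 2.1, for $\Delta_0=C\tau d_\eta/n$, with probability at least $1-\eta$ the following hold for all $\theta\in\Theta$:*

1. $\ell(\theta)-\ell(\theta^*)\ge\kappa\|\theta-\theta^*\|^2_{\Sigma_{\mathcal D}}-\Delta_0$;
2. $|\ell(\theta)-\bar\ell(\theta)|\le\Delta_0$;
3. $\|\Sigma_{\mathcal D}\|_{\rm op}\le\tau^2+\Delta_0$.

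*Proof.* Consider the convex function $H(u)=\sum_i(|\langle u,x_i\rangle|-\tau/2)_+^2$. For real $a$ we have $\exp((|a|-\tau/2)_+^2/16)\le1+e^{a^2/16}/n$. Hence $\mathbb Ee^{H(u)/16}\le(1+3/n)^n\le e^3$ whenever $\|u\|\le4$.

Take a union bound over the net scaled by $4$ and use convexity. With probability $1-\eta/2$, we get $H(u)\le Cd_\eta$ for all $\|u\|\le2$. Consequently
$$\sum_i\langle u,x_i\rangle^2\,\mathbf 1\{|\langle u,x_i\rangle|>\tau\}\le4H(u)\le Cd_\eta. \tag{3}$$
This gives item 3. It also gives item 2, since the loss is 1-Lipschitz in the margin and $\tau\ge1$.

On $[-2,2]$ we have $f''\ge1/10$. So for $|a|\le1$, convexity gives
$$f(a+b)-f(a)-f'(a)b\ge\min\{b^2,|b|\}/20,$$
which is at least $b^2/(20\tau)$ when $|b|\le\tau$. With $u=\theta-\theta^*$, (3) now yields
$$\ell(\theta)-\ell(\theta^*)\ge\langle\nabla\ell(\theta^*),u\rangle+2\kappa\|u\|^2_{\Sigma_{\mathcal D}}-Cd_\eta/n.$$
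Given the features, the label residuals are independent, centered and bounded. The vectors $(\langle u,x_i\rangle)_i$ lie in a subspace of dimension at most $d$. Apply Hoeffding's inequality on a net of its unit sphere. With probability $1-\eta/2$, for all $u$,
$$|\langle\nabla\ell(\theta^*),u\rangle|\le C\sqrt{d_\eta/n}\,\|u\|_{\Sigma_{\mathcal D}}\le\kappa\|u\|^2_{\Sigma_{\mathcal D}}+C\tau d_\eta/n.$$
Item 1 follows. $\square$

By item 3, $N_\lambda(z)\ge\|z\|/\sqrt2$ when $\lambda\ge\tau^2+\Delta_0$. The point $z_0\in Z$ of smallest norm has $\langle\theta^*,z-z_0\rangle\le2\|z\|$ for every $z\in Z$. It therefore satisfies (2) with $\lambda=\widetilde O(1)$.

### A.2 Privacy and Error of the Saddle Point

**Lemma A.2.** *Let $\beta\ge1/(40n)$. There is a private mechanism such that, on every dataset satisfying the conclusions of Lemma A.1, with probability at least $1-\eta$,*
$$W_\beta(\hat z)\ge\max_ZW_\beta-\beta\Delta,\qquad|\hat V-W_\beta(\hat z)|\le\beta\Delta. \tag{4}$$
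*There is also one returning $\hat\theta\in\Theta$ with $\ell(\hat\theta)\le\ell_{\min}+\Delta$. Under $\rho$-zCDP we may take $\Delta=\Delta_0+\widetilde O(L\sqrt d/(n\sqrt\rho))$. Under $(\epsilon',0)$-privacy with $\epsilon'\le1$ we may take $\Delta=4\Delta_0+\widetilde O(d/(n\epsilon'))$.*

*Proof.* **Concentrated privacy.** Use Algorithm 1. The gradient has sensitivity $2L/n$, so the $K$ steps together are $\rho/2$-zCDP. On $\Theta$, each record's loss is within $L$ of $\log2$. Thus $W_\beta(z)/\beta$ has sensitivity at most $4L/n$, and releasing $\hat V$ costs another $\rho/2$.

Put $g_j=z_j/\beta+\nabla\ell(\theta_j)$, so that $\|g_j\|^2\le Ks^2$. Telescoping $\|\theta_j-\theta\|^2$ gives, for all $\theta\in\Theta$,
$$\sum_j\langle g_j+b_j,\theta_j-\theta\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_j\|g_j+b_j\|^2.$$
With probability $1-\eta/2$, Gaussian tail bounds give
$$\sum_j\|b_j\|^2\le CK^2s^2d_\eta,\qquad \Big\|\sum_jb_j\Big\|+\Big|\sum_j\langle b_j,\theta_j\rangle\Big|\le CKs\sqrt{d_\eta}.$$
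The last sum is a martingale with conditionally Gaussian increments of variance at most $Ks^2$. It follows that $\frac1K\sum_j\langle g_j,\theta_j-\theta\rangle\le Csd_\eta/\sqrt d\le\Delta$.

By convexity and the choice of $z_j$, for all $z\in Z$ and $\theta\in\Theta$,
$$\langle\hat\theta,z\rangle+\beta\ell(\hat\theta)\le\frac1K\sum_j\big(\langle\theta_j,z_j\rangle+\beta\ell(\theta_j)\big)\le\langle\theta,\hat z\rangle+\beta\ell(\theta)+\beta\Delta.$$
Minimizing over $\theta$ proves the first part of (4). Taking $Z=\{0\}$ proves the claim about $\hat\theta$. The claim about $\hat V$ is a Gaussian tail bound.

**Pure privacy.** Define $\bar W_\beta$ using $\bar\ell$ in place of $\ell$. It is 1-Lipschitz in $z$, and $\bar W_\beta/\beta$ has sensitivity at most $4\tau/n$. Take a $(\beta/n)$-net of $Z$ with at most $(1+80Ln^2)^d$ points. With budget $\epsilon'/2$, select $\hat z$ from it by the exponential mechanism with score $\bar W_\beta/\beta$. With the other half, release $\bar W_\beta(\hat z)$ plus Laplace noise of scale $8\beta\tau/(n\epsilon')$.

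Since $|W_\beta-\bar W_\beta|\le2\beta\Delta_0$ by Lemma A.1, this gives (4). For $\hat\theta$, apply the exponential mechanism with score $-\bar\ell$ to a $1/(nL)$-net of $\Theta$. $\square$

### A.3 Pessimistic Policy Optimization

*Proof of Theorem 4.1.* There are $J=O(T\log n)$ calls. Give each the budget $\rho_0/J$, or $\epsilon/J$ when $\delta=0$. Privacy follows by composition. Allow failure probability $\eta/2$ in Lemma A.1 and $\eta/(2J)$ in each call. Then $\Delta=\widetilde O(d/n+\mathsf P_T)$. The case $\Delta>1$ was settled after Lemma A.1. Otherwise every weight is at least $1/(40n)$, and we set $\lambda=\Delta/\kappa$.

Fix a task and a grid point $h=\beta\Delta$. Lemma A.1 gives $\ell(\theta^*)-\ell_{\min}\le\Delta$. Together with (4), this shows that for every $z\in Z$,
$$\langle\theta^*,\hat z_h\rangle\ge W_\beta(\hat z_h)-h\ge\hat V_h-2h\ge W_\beta(z)-4h. \tag{5}$$

For $\theta\in\Theta$, put $a=\|\theta-\theta^*\|_{\Sigma_{\mathcal D}+\lambda I}/\sqrt\lambda$. Since $\|\theta-\theta^*\|\le2$, Lemma A.1 gives $\beta(\ell(\theta)-\ell_{\min})\ge ha^2-5h$. Write $N=N_\lambda(z)$. By Cauchy–Schwarz, $\langle\theta-\theta^*,z\rangle\ge-aN$. Minimizing over $a$ gives
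$$W_\beta(z)\ge\langle\theta^*,z\rangle-N^2/(4h)-5h.$$
The output maximizes $\hat V_h-2h$, so (5) implies
$$\langle\theta^*,z-\hat z\rangle\le\min_h\big\{N^2/(4h)+9h\big\}.$$
If the grid meets $[N/8,N/4]$, this is at most $4N$. Otherwise, since $N\le L$, we have $N<4h_{\min}$, and the bound is at most $13h_{\min}\le1/n$. $\square$

### A.4 The Reusable Release

**Lemma A.3.** *If $G\in\mathbb R^{d\times d}$ has density proportional to $e^{-\|G\|_*}$, then $\|G\|_{\rm op}\le Cd\log(d/\eta)$ with probability at least $1-\eta$.*

*Proof.* Let $q$ be even, let $V(G)=(GG^\top)^{q/2}G$, and let $s_i$ be the singular values of $G$. Integration by parts gives
$$\mathbb E\sum_is_i^{q+1}=\mathbb E\langle V(G),\nabla\|G\|_*\rangle=\mathbb E\operatorname{div}V(G).$$
By orthogonal invariance, the divergence can be computed at a diagonal $G$. The product rule and weighted AM–GM bound it by
$$\sum_{a=0}^q\sum_{i,j}s_i^as_j^{q-a}\le(q+1)d\sum_is_i^q.$$
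Jensen's inequality for a uniformly chosen singular value then gives $\mathbb E\sum_is_i^{q+1}\le d\,((q+1)d)^{q+1}$. Apply Markov's inequality with $q$ of order $\log(d/\eta)$. $\square$

*Proof of Theorem 4.2.* The covariance has sensitivity at most $2L^2/n$ in both the Frobenius and nuclear norms. So step 2 uses half the budget, and privacy follows by composition.

By the Gaussian norm bound or Lemma A.3, $\|G\|_{\rm op}=\widetilde O(\mathsf P_\infty)$. By Lemmas A.1 and A.2, $\|\hat\theta-\theta^*\|^2_{\Sigma_{\mathcal D}}\le2\Delta/\kappa$. We can thus fix $\lambda=\widetilde O(d/n+\mathsf P_\infty)$ so that, with probability $1-\eta$,
$$\|\hat\theta-\theta^*\|^2_{\Sigma_{\mathcal D}}\le\lambda/2,\qquad\|\hat\Sigma-\Sigma_{\mathcal D}\|_{\rm op}\le\lambda/8.$$
As $\Theta$ has diameter $2$, we have $\theta^*\in\hat\Theta$, and each $\theta\in\hat\Theta$ satisfies $\|\theta-\hat\theta\|^2_{\Sigma_{\mathcal D}}\le3\lambda/2$. Hence $\|\theta-\theta^*\|^2_{\Sigma_{\mathcal D}+\lambda I}\le8\lambda$ on $\hat\Theta$. For every task and every $z$ in it,
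$$\langle\theta^*,\hat z\rangle\ge\min_{\hat\Theta}\langle\theta,\hat z\rangle\ge\min_{\hat\Theta}\langle\theta,z\rangle\ge\langle\theta^*,z\rangle-\sqrt8\,N_\lambda(z).\qquad\square$$

## B Proofs for the Lower Bounds

Fix $\gamma=\min\{10^{-3},\zeta/12\}$ and a small constant $c_1\in(0,1)$, to be chosen in terms of $\gamma$. We take $d$ large, and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters. Put
$$r=\lfloor L^2\rfloor,\quad k=d-1-r,\quad S=\min\{T,r\},\quad\sigma=\sqrt{r/k},\quad p=c_1\min\{1,\mathsf P_T\},\quad m=np.$$
The hypotheses give $k\ge d/2$, $\sigma\le\sqrt2/\log^2d$ and $m\ge c_1L\sqrt d$. In particular, $L^2/m=o(1)$. They also give
$$\epsilon m\le3c_1\sqrt{rkS}\ \ (\delta>0),\qquad\epsilon m\le4c_1kS\ \ (\delta=0), \tag{6}$$
and $\epsilon m\le d^2$ in both cases.

### B.1 The Hard Instances

**Tasks.** Write $\mathbb R^d=\mathbb R\times\mathbb R^r\times\mathbb R^k$. For $t\le S$, let
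$$Z_t=\big\{\tfrac12(q,\,qe_t,\,a):0\le q\le1,\ \|a\|\le q\big\}.$$
Any remaining tasks are copies of $Z_1$. Let $\hat a_t$ denote the component $a$ of the algorithm's output for task $t$.

**Layers.** Let $R=\lceil3\log_2d\rceil$. Partition $[k]$ into blocks $I_0,\dots,I_R$ of sizes $k_0,\dots,k_R$, where
$$k_0=\lfloor\gamma^2k\rfloor,\qquad k_1=\dots=k_{R-1}=b:=\lfloor\gamma^2k/R\rfloor.$$
Then $k_R\ge(1-2\gamma^2)k$. Let $\Lambda$ be diagonal with entry $2^{-j}$ on $I_j$.

**Hidden parameters.** Draw a Haar orthogonal matrix $U\in\mathbb R^{k\times k}$. Independently, draw $A\in\mathbb R^{k\times r}$ with i.i.d. $\mathcal N(0,(1-\gamma)^2/k)$ entries. Let $\Pi$ project onto the span of the columns of $U$ indexed by $I_R$, and put $w_t=\Pi Ae_t$. By Gaussian concentration, the event
$$\mathcal G_t=\big\{\|A\|_{\rm op}\le3/2,\quad1-2\gamma\le\|Ae_t\|\le1,\quad\|Ae_t-w_t\|\le2\gamma\big\}$$
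has probability $1-o(1)$. On it, $1-4\gamma\le\|w_t\|\le1$.

**Records.** For each record, independently draw a uniform sign $\omega$, vectors $\xi\sim\mathcal N(0,I_r)$ and $g\sim\mathcal N(0,I_k)$, and $\chi\sim\mathrm{Bernoulli}(p)$. Define
$$\tilde x=(\omega,\ \xi,\ A\xi+\sigma U\Lambda g),\qquad\theta_0=(\tfrac14,0,0),\qquad\theta_t=\tfrac12\big(\tfrac12,\,-A^\top w_t,\,w_t\big).$$
The terms involving $\xi$ cancel in the reward, so
$$\langle\theta_t-\theta_0,\tilde x\rangle=\tfrac12\sigma2^{-R}\langle U^\top w_t,g\rangle. \tag{7}$$
On $\mathcal G_t$, the expected absolute value of (7) is at most $d^{-3}/2$.

Let $E$ be the event that $\gamma\|\tilde x\|\le L$ and that (7) has absolute value at most $1$. *Instance $(A,U,t)$* has features $x=\chi\gamma\tilde x\mathbf 1_E$ and parameter $\theta^*=\theta_t$. One public feature map realizes all these records: the prompt is $x$, and its two responses have features $x$ and $0$.

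### B.2 Basic Properties of the Instances

Fix $t\le S$ and $(A,U)\in\mathcal G_t$ throughout this subsection.

For a unit vector $u$, the variable $Y=\langle u,\tilde x\rangle$ is a scaled sign plus an independent Gaussian. Its variance is at most $1+9/4+\sigma^2\le4$. Thus $\mathbb EY^4\le3(\mathbb EY^2)^2$ and $\mathbb Ee^{\gamma^2Y^2}\le(1-8\gamma^2)^{-1/2}\le3$. Also $\|\theta_t\|^2\le7/8$ and $|\langle\theta_t,x\rangle|\le5\gamma/4$. Assumption 2.1 therefore holds. Since $\mathbb E\|\tilde x\|^2\le6L^2$, Markov's inequality and (7) give $\mathbb P(E^c)\le7\gamma^2$.

The value of $z=\frac12(q,qe_t,a)$ is
$$\langle\theta_t,z\rangle=\tfrac14\Big[q\big(\tfrac12-\|w_t\|^2\big)+\langle w_t,a\rangle\Big]\le\tfrac14\langle w_t,a\rangle. \tag{8}$$
The unique optimum is $z_t^*=\frac12(1,e_t,w_t/\|w_t\|)$. The point $z^\circ=\frac12(1,e_t,Ae_t)$ lies in $Z_t$, has value exactly $1/8$, and satisfies $\|z_t^*-z^\circ\|\le3\gamma$.

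**Lemma B.1.** *With probability at least $0.99$, $N_\lambda(z_t^*)\le12\gamma$ for all $\lambda\le\gamma^4p/100$.*

*Proof.* Put $\psi=(\omega+\langle e_t,\xi\rangle)/2$, so that $\mathbb E\psi^2=1/2$ and $\mathbb E[\psi\tilde x]=z^\circ$. Let $\alpha_i=\chi_i\psi_i/(\gamma m)$ and $\bar z=\sum_i\alpha_ix_i$. Then $\mathbb E\bar z=\mathbb E[\psi\tilde x\mathbf 1_E]$. By Hölder's inequality and the fourth moment bounds,
$$\|\mathbb E\bar z-z^\circ\|\le\big(\tfrac34\cdot48\big)^{1/4}\sqrt{7\gamma^2}\le7\gamma.$$
Independence and the truncation give
$$\mathbb E\|\bar z-\mathbb E\bar z\|^2\le\frac{L^2}{2\gamma^2m}=o(1),\qquad\mathbb E\big[n\|\alpha\|^2\big]=\frac1{2\gamma^2p}.$$
So with probability at least $0.99$, both $\|z_t^*-\bar z\|\le11\gamma$ and $n\|\alpha\|^2\le100/(\gamma^2p)$.

If $X$ has rows $x_i^\top$, then $X(\Sigma_{\mathcal D}+\lambda I)^{-1}X^\top\preceq nI$. Hence $N_\lambda(\bar z)\le\sqrt{\lambda n}\,\|\alpha\|\le\gamma$. The triangle inequality finishes the proof. $\square$

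We next remove the dependence of the data on $t$. A *common record* has features $\chi\gamma\tilde x\,\mathbf 1\{\gamma\|\tilde x\|\le L\}$ and a label drawn using $\theta_0$.

**Lemma B.2.** *The output laws of the private algorithm on instance $(A,U,t)$ and on $n$ common records are within $3/d$ in total variation.*

*Proof.* By (7), Markov's inequality and $f''\le1/4$, the two kinds of record can be coupled to differ with probability at most $pd^{-3}$. Changing one record changes the probability of any output event by at most $e^\epsilon-1+\delta\le3\epsilon$. Replacing the records one at a time gives the bound $3\epsilon md^{-3}\le3/d$. $\square$

### B.3 Fingerprinting Across the Layers

We begin with a form of the standard fingerprinting inequality.

**Lemma B.3.** *Let $o$ be the output of an $(\epsilon,\delta)$-private mechanism on independent records $X_1,\dots,X_M$, with $\delta\le\epsilon/d$. Let $v_i$ be a function of $X_i$ with mean zero, identity covariance and dimension at most $d^2$. If $\|\Psi(o)\|\le B$ for all $o$, then*
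$$\Big|\mathbb E\sum_i\langle\Psi(o),v_i\rangle\Big|\le4\epsilon MB.$$

*Proof.* Let $o'$ be the output when $X_i$ is replaced by an independent copy. Put $Y=\langle\Psi(o),v_i\rangle$ and $Y'=\langle\Psi(o'),v_i\rangle$. Condition on both inputs and integrate the privacy inequality over the tails. This gives
$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++\delta B\|v_i\|,\qquad\mathbb EY_-\ge e^{-\epsilon}\,\mathbb EY'_--\delta B\|v_i\|.$$
Averaging over the inputs, $\mathbb EY\le\mathbb EY'+2\epsilon\,\mathbb E|Y'|+2\delta Bd$. As $o'$ is independent of $v_i$, we have $\mathbb EY'=0$ and $\mathbb E|Y'|\le B$. Sum over $i$, and repeat with $-\Psi$. $\square$

The next lemma is the main step.

**Lemma B.4.** *Draw $(A,U)$ and run the algorithm on $n$ common records. If $c_1$ is small enough in terms of $\gamma$, then*
$$\frac1S\sum_{t\le S}\mathbb E\langle w_t,\hat a_t\rangle\le\frac1{20}.$$

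*Proof.* Condition on all $\chi_i$ and $\omega_i$, and let $M=\sum_i\chi_i$. Below, sums over $i$ range over the records with $\chi_i=1$. Truncation and label generation act on each record separately and do not use $(A,U)$. So $(\hat a_t)_t$ is the output of a fixed private mechanism applied to the $M$ pairs
$$(\xi_i,h_i),\qquad h_i=A\xi_i+\sigma U\Lambda g_i.$$
Given $(A,U)$, these pairs are independent and $g_i$ is a function of the $i$th pair. Their Gaussian density is smooth in $(A,U)$, and $\|\hat a_t\|\le1$. This justifies each differentiation under an expectation below.

First suppose that $\delta>0$. Define
$$Q=\sum_{t\le S}\hat a_t(Ae_t)^\top,\qquad\tilde Q=U^\top QU,\qquad\mu_j=\frac1{k_j}\sum_{l\in I_j}\mathbb E\tilde Q_{ll}.$$
Then $\sum_t\mathbb E\langle w_t,\hat a_t\rangle=k_R\mu_R$ and $\|\tilde Q\|_F\le\|A\|_{\rm op}\sqrt S$.

**The noisiest layer.** Given $U$, the matrix $\tilde A=U^\top A$ has i.i.d. Gaussian entries. For $l\in I_0$, the derivative of the data log-density with respect to $\tilde A_{lt}$ is $\sigma^{-1}\sum_ig_{il}\xi_{it}$. Gaussian integration by parts in $\tilde A_{lt}$ gives
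$$\mathbb E\big[\tilde A_{lt}(U^\top\hat a_t)_l\big]=\frac{(1-\gamma)^2}{k\sigma}\,\mathbb E\Big[(U^\top\hat a_t)_l\sum_ig_{il}\xi_{it}\Big].$$
Sum over $l\in I_0$ and $t\le S$. The left side becomes $k_0\mu_0$. On the right, the products $g_{il}\xi_{it}$ are centered and orthonormal, and their coefficient vector has norm at most $\sqrt S$. Lemma B.3, applied conditionally on $(A,U)$, yields
$$|\mu_0|\le\frac{4\epsilon M\sqrt S}{k_0\sqrt{rk}}. \tag{9}$$

**Adjacent layers.** Fix $A$, and take $l\in I_j$ and $l'\in I_{j+1}$. Rotate the columns $u_l,u_{l'}$ of $U$ in their plane, with derivatives $\dot u_l=u_{l'}$ and $\dot u_{l'}=-u_l$.

Up to a constant, the log-density of $h_i$ given $\xi_i$ is $-\|\Lambda^{-1}U^\top(h_i-A\xi_i)\|^2/(2\sigma^2)$. Its derivative along the rotation is
$$\Big(\frac{\Lambda_{ll}}{\Lambda_{l'l'}}-\frac{\Lambda_{l'l'}}{\Lambda_{ll}}\Big)g_{il}g_{il'}=\frac32\,g_{il}g_{il'}.$$
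The coefficient is a constant because the layers are adjacent. With $Q$ held fixed, the derivative of $u_l^\top Qu_{l'}$ is $\tilde Q_{l'l'}-\tilde Q_{ll}$.

Haar measure is invariant under the rotation. So the derivative of $\mathbb E[u_l^\top Qu_{l'}\mid A,U]$ has mean zero over $U$, which says that
$$\mathbb E\big[\tilde Q_{l'l'}-\tilde Q_{ll}\big]=-\frac32\,\mathbb E\Big[\tilde Q_{ll'}\sum_ig_{il}g_{il'}\Big].$$
Average over $l$ and $l'$, and sum over $j$. The left side telescopes:
$$\mu_R-\mu_0=-\frac32\,\mathbb E\sum_i\sum_{j<R}\ \sum_{l\in I_j,\,l'\in I_{j+1}}\frac{\tilde Q_{ll'}}{k_jk_{j+1}}\,g_{il}g_{il'}.$$
Each unordered pair $\{l,l'\}$ occurs at most once, so these products are again centered and orthonormal. Their coefficient vector has norm at most $\|A\|_{\rm op}\sqrt S/b^2$. Apply Lemma B.3 given $(A,U)$, and use $\mathbb E\|A\|_{\rm op}\le2$. This gives
$$|\mu_R-\mu_0|\le12\epsilon M\sqrt S/b^2. \tag{10}$$

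**Combining the estimates.** We have $k_0\ge\gamma^2k/2$, $b\ge\gamma^2k/(2R)$ and $R^2\sqrt{r/k}\le C$. Hence (9) and (10) imply
$$\frac{k_R\mu_R}S\le\frac{\epsilon M}{\sqrt S}\Big(\frac8{\gamma^2\sqrt{rk}}+\frac{48R^2}{\gamma^4k}\Big)\le\frac{C\epsilon M}{\gamma^4\sqrt{rkS}}.$$
Remove the conditioning. Since $\mathbb EM=m$, (6) bounds the average by $3Cc_1/\gamma^4$. This is at most $1/20$ for small $c_1$.

**Pure privacy.** Now let $\delta=0$, and condition also on $U$. By group privacy, the output law on any input has density at most $e^{\epsilon M}$ with respect to the output law on one fixed input. Put $Y=\sum_t\langle Ae_t,\Pi\hat a_t\rangle$. If the output were independent of $A$, then given the output, $Y$ would be a centered Gaussian with variance at most $S/k$. So for $u>0$,
$$u\,\mathbb EY\le\log\mathbb Ee^{uY}\le\epsilon M+u^2S/(2k).$$
Average over the conditioning and optimize $u$. By (6), $\mathbb EY/S\le\sqrt{2\epsilon m/(kS)}\le\sqrt{8c_1}$, which is at most $1/20$ for small $c_1$. $\square$

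### B.4 Suboptimality of Private Policies

*Proof of Theorem 5.1.* We claim that for some $t\le S$ and some $(A,U)\in\mathcal G_t$, instance $(A,U,t)$ satisfies
$$\mathbb P\big[\langle\theta_t,\hat z_t\rangle\le1/10\big]>1/5. \tag{11}$$

Suppose not. By (8) and Lemma B.2, for every such $(A,U,t)$, the output on common records has $\langle w_t,\hat a_t\rangle>0.4$ with probability at least $0.79$. On $\mathcal G_t$ this inner product is always at least $-1$. Its conditional mean is therefore at least $0.79\cdot0.4-0.21>0.1$.

Since $\mathbb E\|w_t\|^2\le1$, the complement of $\mathcal G_t$ contributes at most $\mathbb P(\mathcal G_t^c)^{1/2}=o(1)$ in absolute value. Thus $\mathbb E\langle w_t,\hat a_t\rangle\ge0.1-o(1)$ for every $t\le S$. This contradicts Lemma B.4 and proves (11).

The policy $z^\circ$ has value $1/8$, so the event in (11) implies $\mathrm{SubOpt}(\hat z_t)\ge1/40$. Its intersection with the event of Lemma B.1 has probability at least $0.19>1/6$. The theorem follows with $c=c_1\gamma^4/100$. $\square$

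*Proof of Proposition 5.3.* Take the instance in (11), and let $\tilde\Sigma=\mathbb E\,\tilde x\tilde x^\top$, which is invertible. The fourth moment bound and $\mathbb P(E^c)\le7\gamma^2$ give
$$\Sigma\succeq p\gamma^2(1-\sqrt{21}\,\gamma)\,\tilde\Sigma\succeq\tfrac12p\gamma^2\,\tilde\Sigma.$$
Since $z^\circ=\mathbb E[\psi\tilde x]$, Cauchy–Schwarz gives $\|z^\circ\|^2_{\tilde\Sigma^{-1}}\le\mathbb E\psi^2=1/2$. Hence $\|z^\circ\|^2_{\Sigma^{-1}}\le1/(p\gamma^2)$.

With positive probability, the assumed guarantee and the event in (11) both hold. Taking the comparator $z^\circ$ gives $1/40\le F/(\gamma\sqrt p)$, so $F^2\ge\gamma^2p/1600$. $\square$
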